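# Secrecy by Aliasing: Exact Limits for Linear Smoothing and Lossless Filtering against Eavesdroppers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor observes a linear Gaussian plant with $m$ outputs and sends packets of $N\ge m$ real numbers, without acknowledgements, keys or a power constraint. A user receives each packet independently with probability $p_1<1$, and an eavesdropper with probability $p_2\in(0,p_1)$. For stable plants and linear estimators we determine, up to closure, all the ways in which the error in reconstructing the state trajectory can depend on the reception probability. The rate of decrease of the error must be weakly majorized by an explicit spectrum of the plant. No sensor mechanism, linear or not, violates this constraint, and every curve that satisfies it is approached by finite impulse response mechanisms. This gives the optimal tradeoff between secrecy and utility in closed form for that setting.

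We also consider a user who must recover each received measurement without delay. For any detectable plant, band-limited noise and one extra number per packet hide the current state arbitrarily well, with high probability and at no asymptotic cost to the user. For stable plants whose output matrix has full row rank, linear time-invariant mechanisms can serve such a user and hide the whole trajectory arbitrarily well if and only if $N(p_1-p_2)\ge mp_1$.

## 1. Introduction

Sensors in networked control systems often report over a wireless link, and whoever overhears the link can estimate the state of the plant. Encryption prevents this when keys can be distributed. Wiretap codes prevent it without keys when the eavesdropper has the worse channel (Wyner, 1975; Ozarow and Wyner, 1984), and they have been applied to remote estimation (Wiese et al., 2016). Both require machinery beyond the linear filters of a control system.

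Tsiamis et al. (2016) asked how much a simple mechanism can do. They considered an unstable plant and a user whose reception rate $p_1$ exceeds the eavesdropper's rate $p_2$. They showed that withholding measurements at random can make the eavesdropper's expected error diverge while the user's stays bounded. They also posed the problem of minimizing the user's error subject to a lower bound on the eavesdropper's, and solved a relaxation of it within their one-parameter family.

Later work obtains stronger guarantees from additional resources. These include acknowledgements (Leong et al., 2017; Tsiamis et al., 2017, 2018), a prearranged secret sequence (Kennedy et al., 2022), and partial encryption (Hu et al., 2026). We know of no earlier determination of the best tradeoff that linear processing can reach without them.

In this paper we exploit aliasing. A receiver that gets a fraction $p$ of the packets samples the transmitted signal at rate $p$. We show that, when the spectrum of the signal is steeply graded, the receiver learns the loudest fraction $p$ of the spectrum and almost nothing else. The sensor can therefore choose the order in which receivers of increasing quality learn the parts of the state.

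In Section 3 we measure performance by the smoothing error, which allows the eavesdropper to record packets and process them later. For stable plants and linear estimators, we characterize all achievable curves of error against reception rate (Theorem 1). In particular, if the eavesdropper's error must be at least $M$, the best error of a linear user is

$$\max\{D_0-F(p_1),\ M-F(p_1-p_2)\}.$$

Here $D_0>M$ is the variance of the state and $F(u)$ is the energy in the most informative fraction $u$ of the spectrum (Corollary 1). For finite impulse response mechanisms, the characterization extends to unstable plants with no eigenvalue on the unit circle (Corollary 2).

In Section 4 we turn to real-time estimation, the setting of Tsiamis et al. (2016). One extra number per packet meets any secrecy level in their problem at no asymptotic cost to the user. For stable plants with a full row rank output matrix, we find the exact packet sizes that linear time-invariant mechanisms need to hide the present and to hide the past (Theorem 2). Section 5 gives examples and Section 6 concludes.

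Several ingredients have a history.

- Masking that can be removed above a reception threshold comes from secret sharing (Shamir, 1979) and artificial noise (Goel and Negi, 2008). Ordering data by reception rate is priority encoding (Albanese et al., 1996).
- Linear precoding over erasures, for a single receiver, was studied by Tulino et al. (2007) and Özçelikkale et al. (2011). The latter give the single-receiver form of our eigenvalue bound. Kipnis et al. (2016) treat designed sampling patterns.
- Majorization appears in a different linear coding problem in Jin et al. (2026).
- Our sampling lemma is a random counterpart of the density theorems of Landau (1967). Its use of symmetry and a zero-one law was suggested by Kudekar et al. (2017).

## 2. Problem Formulation

The plant is

$$x(k+1)=Ax(k)+w(k),\qquad y(k)=Cx(k)+v(k), \tag{1}$$

with $x(k)\in\mathbb R^n$, $y(k)\in\mathbb R^m$ and $(A,C)$ detectable. The variables $x(0),w(k),v(k)$ are independent centered Gaussians with covariances $\Sigma_0,Q,R\succ0$. The plant is *stable* if $\rho(A)<1$. In that case we take it to be in steady state on all of $\mathbb Z$.

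At each time $k\ge0$ the sensor sends a packet $\hat y(k)\in\mathbb R^N$, where $N\ge m$. Let $U_k$, $k\in\mathbb Z$, be independent uniform variables on $[0,1]$, independent of the plant and the sensor. A *receiver of rate $p$* gets the packets whose times lie in

$$S_p=\{k:U_k\le p\}.$$

A receiver's error depends only on its own packets, so this coupling loses no generality. The user and the eavesdropper have rates $0<p_2<p_1<1$. If $p_2\ge p_1$, the eavesdropper could imitate the user by discarding packets. The model and the mechanism are public.

**Definition 1 (Mechanisms).** A *mechanism* chooses $\hat y(k)$ as a square-integrable function of the measurements up to time $k$ and of private randomness. It is *linear time-invariant (LTI)* if

$$\hat y(k)=\sum_{l\ge0}H_l\,y(k-l)+\zeta(k),$$

where $\sum_l\|H_l\|<\infty$ and $\zeta$ is a private centered stationary Gaussian process with bounded spectral density. It has *finite impulse response (FIR)* if, in addition, finitely many $H_l$ are nonzero and $\zeta$ is a finite moving average of white noise. $\diamond$

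We use two measures of error. For the first, let $\hat x_p(k|T)$ be the best affine estimate of $x(k)$ from the packets received in $[0,T)$, with coefficients that may depend on the reception times. The *trajectory error* is

$$D_T(p)=\frac1T\sum_{k=0}^{T-1}\mathbb E\|x(k)-\hat x_p(k|T)\|^2 .$$

Under an LTI mechanism the affine estimate is optimal among all estimates. If the plant is also stable, extend the packets to all $k\in\mathbb Z$ and let $V_p$ be the closed span of the entries of $\hat y(k)$, $k\in S_p$. Write $\Pi_V$ for orthogonal projection onto $V$. Stationarity and monotone convergence of projections give

$$D_T(p)\to D(p):=\mathbb E\|x(0)-\Pi_{V_p}x(0)\|^2. \tag{2}$$

The second measure is the *real-time error* $P_i(k)$. It is the conditional covariance of $x(k)$ given the packets obtained in $[0,k]$ by the user ($i=1$) or the eavesdropper ($i=2$). We write $P_1^0(k)$ for the user's error when the raw measurements are sent. The prediction error used by Tsiamis et al. (2016) is $AP_i(k)A^\top+Q$.

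**Definition 2 (Lossless mechanism).** A mechanism is *lossless* if, given that packet $k$ reaches the user, the user's mean square error in estimating $y(k)$ at time $k$ tends to zero as $k\to\infty$. $\diamond$

Integrals over frequency $\theta\in[-\pi,\pi]$ are taken with respect to $d\theta/2\pi$, and $|E|$ is the corresponding measure. Filters are real and frequency sets are symmetric about zero. We write $\mathcal B_E\subset\ell^2(\mathbb Z)$ for the sequences with spectrum in $E$, and $\Pi_E$ for the projection onto them.

## 3. Exact Tradeoff between Secrecy and Utility

In this section the plant is stable unless stated otherwise. Define

$$\Phi_x=(e^{i\theta}I-A)^{-1}Q(e^{i\theta}I-A)^{-*},\qquad \Phi_y=C\Phi_xC^\top+R,\qquad \Psi=\Phi_xC^\top\Phi_y^{-1/2}.$$

The error of a receiver with no packets is $D_0=\int\operatorname{tr}\Phi_x$. Let $\lambda_1(\theta)\ge\dots\ge\lambda_m(\theta)$ be the eigenvalues of $\Psi^*\Psi$, and put $\lambda_i=0$ for $m<i\le N$.

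Give $\Omega=\{1,\dots,N\}\times[-\pi,\pi]$ the uniform probability measure. The *energy* of a set $B\subset\Omega$ is $\sum_i\int 1_B\lambda_i$. Let $F(u)$ be the largest energy of a set of measure $u$. Equivalently,

$$F(u)=\min_{\mu\ge0}\Big\{N\mu u+\sum_i\int(\lambda_i-\mu)_+\Big\}. \tag{3}$$

The function $F$ is concave and nondecreasing, and $F(u)\le\Lambda u$ with $\Lambda=N\max_\theta\lambda_1(\theta)$.

**Definition 3 (Admissible curve).** A function $D^*$ on $[0,1]$ is *admissible* if it is nonincreasing, $D^*(0)=D_0$, and

$$\sum_j\big(D^*(a_j)-D^*(b_j)\big)\le F\Big(\sum_j(b_j-a_j)\Big) \tag{4}$$

for every finite family of disjoint intervals $(a_j,b_j]\subset[0,1]$. $\diamond$

An admissible curve is $\Lambda$-Lipschitz, and (4) says that its rate of decrease is weakly majorized by $F'$.

**Theorem 1 (All error curves).** Let the plant be stable.

(a) For every mechanism and every horizon $T$, the curve $D_T$ is admissible.

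(b) For every admissible $D^*$ and every $\epsilon>0$, some FIR mechanism satisfies $\sup_p|D(p)-D^*(p)|\le\epsilon$. $\diamond$

The theorem treats all rates at once, so it also covers several users and an eavesdropper of uncertain rate.

The proof uses three lemmas, which are proved in the Appendix. The first recalls how to count degrees of freedom per time step. This is von Neumann's dimension; see Aldous and Lyons (2007, Section 5) for the trace involved.

Call a random operator $X$ between spaces of the form $\ell^2(\mathbb Z,\mathbb R^a)$ *stationary* if it is a uniformly bounded measurable function of $(U_k)$, and shifting $(U_k)$ conjugates $X$ by the shift. For a stationary operator on one such space, put $\tau(X)=\mathbb E\operatorname{tr}X_{00}$, where $X_{00}$ is the diagonal block at time zero.

A random closed subspace $V$ is stationary if $\Pi_V$ is, and we put $\dim_\tau V=\tau(\Pi_V)$. This dimension is additive over orthogonal sums and continuous along monotone sequences. It vanishes only if $V=\{0\}$ almost surely. For example, $\dim_\tau\ell^2(S_p)=p$ and $\dim_\tau\mathcal B_E=|E|$.

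**Lemma 1.** For stationary $X$, $Y$ and $V$, we have $\tau(XY)=\tau(YX)$ and

$$\dim_\tau\overline{XV}=\dim_\tau V-\dim_\tau(V\cap\ker X).\qquad\diamond$$

The second lemma says that, below the Nyquist rate, no sample of a band-limited sequence is determined by the others. Part (ii) is used in Section 4.

**Lemma 2 (Random sampling).**

(i) Let $E$ be an open subset of the frequency circle and let $p<|E|$. Almost surely, for each $t\in\mathbb Z$, some $f\in\mathcal B_E$ has $f(t)=1$ and vanishes on $S_p\setminus\{t\}$.

(ii) Let $\mathcal I\subset\{0,\dots,N-1\}$ and $Z=\{Nk+i:k\in S_p,\ i\in\mathcal I\}$. Let $E=[-\pi\beta,\pi\beta]$ with $p|\mathcal I|/N<\beta<1$. Almost surely, for each $t\in\mathbb Z$, each finite $Z'\subset\mathbb Z$ and each $\delta>0$, some $f\in\mathcal B_E$ satisfies

$$f(t)=1,\qquad f=0\text{ on }(Z\cup Z')\setminus\{t\},\qquad\sum_{s<t}f(s)^2\le\delta^2.\qquad\diamond$$

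Now let a scalar unit white noise $u$ pass through a filter whose frequency response $h$ is positive, bounded, and bounded away from zero. Identify the variable $\sum_k a(k)u(k)$ with $a\in\ell^2(\mathbb Z)$. A receiver of rate $p$ observes the subspace $V=h\,\ell^2(S_p)$.

The operator $\mathbb E\,\Pi_V$ commutes with shifts, so it has a frequency response $\psi_p$ with values in $[0,1]$. On average, the receiver explains the amount $\int|\hat a|^2\psi_p$ of the variance of $a$. Thus $\psi_p(\theta)$ is the fraction of frequency $\theta$ that it learns.

**Lemma 3 (Aliasing).** Let $E$ be a finite union of intervals, $p<|E|$ and $\epsilon>0$. There is $\eta>0$ such that every filter as above with $\sup_{E^c}h\le\eta\inf_Eh$ satisfies

$$\int|\psi_p-1_E|\le|E|-p+\epsilon.\qquad\diamond$$

**Proof of Theorem 1(a).** Only (4) needs proof. Center the packets and fix $(U_k)$. Let $V_p^T$ be the span of the packet entries received in $[0,T)$ at rate $p$. These spaces increase with $p$, so the sum

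$$W=\bigoplus_j\big(V^T_{b_j}\ominus V^T_{a_j}\big)$$

is orthogonal. Its ordinary dimension $d$ satisfies $\mathbb E\,d\le NT\sum_j(b_j-a_j)$. For $D_T$, the left side of (4) equals $T^{-1}\sum_{k=0}^{T-1}\mathbb E\|\Pi_Wx(k)\|^2$.

Let $\bar x(k)$ be the conditional mean of $x(k)$ given the whole process $y$. It has spectral density $\Psi\Psi^*$. The difference $x-\bar x$ is independent of $y$ and of the private randomness, so $\Pi_Wx(k)=\Pi_W\bar x(k)$.

Let $\Gamma$ be the covariance matrix of $(\bar x(0),\dots,\bar x(T-1))$. By Ky Fan's maximum principle, a $d$-dimensional space captures at most the sum of the $d$ largest eigenvalues of $\Gamma$. For every $\mu\ge0$, this sum is at most $\mu d+\operatorname{tr}(\Gamma-\mu I)_+$.

The matrix $\Gamma-\mu I$ is dominated by the positive semidefinite block Toeplitz matrix with symbol $(\Psi\Psi^*-\mu I)_+$. Hence

$$\operatorname{tr}(\Gamma-\mu I)_+\le T\sum_i\int(\lambda_i-\mu)_+ .$$

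Averaging over $(U_k)$ and minimizing over $\mu$ gives (4), by (3). $\square$

**Proof of Theorem 1(b).** Fix a large integer $J$. We construct frequency sets on $[0,\pi]$ and reflect them.

*Step 1: dividing the spectrum into layers.* Put

$$d_j=D^*\big(\tfrac{j-1}J\big)-D^*\big(\tfrac jJ\big),\qquad c_l=F\big(\tfrac lJ\big)-F\big(\tfrac{l-1}J\big).$$

Both vectors are nonnegative. By (4), any $s$ entries of $d$ sum to at most $c_1+\dots+c_s$. Therefore $d=\Xi c$ for a nonnegative matrix $\Xi$ whose row and column sums are at most one (Marshall et al., 2011, Section 2.C).

Sorting $\Omega$ by the value of $\lambda_i(\theta)$ gives a partition into sets $B_l$ of measure $1/J$ and energy $c_l$. By Lyapunov's convexity theorem, $B_l$ contains disjoint pieces of measure $\Xi_{jl}/J$ and energy $\Xi_{jl}c_l$, for $j=1,\dots,J$. Assign the $j$th piece to *layer* $j$. Call the rest of $\Omega$ *blank*, and distribute it so that every layer has measure $1/J$.

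Approximate the pieces in measure by finite unions of intervals that have the same measures and still partition $\Omega$. Since the $\lambda_i$ are bounded, we can ensure that the nonblank energies $e_j$ of the layers satisfy $\sum_j|e_j-d_j|\le\epsilon$.

*Step 2: spreading each layer over the packet.* Choose a measurable unitary matrix $O(\theta)$ that diagonalizes $\Psi^*\Psi$, with $O(-\theta)=\overline{O(\theta)}$. Filter $y$ by $O^*\Phi_y^{-1/2}$ and append $N-m$ private unit white noises. This gives $N$ independent unit white noises, and the cross spectrum of $x$ with the $i$th has squared norm $\lambda_i$. On the blank pieces, replace them by fresh private noise.

Cut $[0,\pi]$ into finitely many intervals, on each of which every component stays in one layer. Cut each interval into $N$ equal parts. On the $l$th part, move component $i$ to coordinate $i+l$ modulo $N$.

The resulting processes $u_1,\dots,u_N$ are again independent unit white noises. Coordinate $i$ carries layer $j$ on a finite union of intervals $E_{ij}$ with $|E_{ij}|=1/J$. If $\tilde\lambda_i$ is the squared norm of the cross spectrum of $x$ with $u_i$, then

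$$\sum_i\int_{E_{ij}}\tilde\lambda_i=e_j,\qquad 0\le\tilde\lambda_i\le\Lambda/N .$$

*Step 3: grading the layers.* In coordinate $i$, send $u_i$ through the filter equal to $\eta^j$ on $E_{ij}$. This filter is not yet causal, but (2) still defines $D$. The coordinates are independent, so

$$D_0-D(p)=\sum_i\int\tilde\lambda_i\,\psi_{i,p},$$

where $\psi_{i,p}$ is the function $\psi_p$ for the $i$th filter.

Put $q_j=(j-\frac12)/J$. Apply Lemma 3 at rate $q_j$ to $E=E_{i1}\cup\dots\cup E_{ij}$. For small $\eta$, we get $\int|\psi_{i,q_j}-1_E|\le1/J$ for all $i$ and $j$. Hence

$$|D(q_j)-D^*(j/J)|\le\Lambda/J+\epsilon .$$

*Step 4: passing to a causal FIR filter.* Let $K$ be the covariance operator of the received packets. Let $b_a$ be their covariance sequence with the $a$th entry of $x(0)$. Then

$$D_0-D(p)=\mathbb E\sum_{a=1}^n\langle b_a,K^{-1}b_a\rangle. \tag{5}$$

Since $K\succeq\eta^{2J}I$, adding white noise of a small variance $\delta$ to the packets changes $D$ by at most $\epsilon$.

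Keep this noise, and replace the remaining transfer matrix by its Fejér means. These converge boundedly almost everywhere. Thus $b_a$ converges in norm and $K$ converges strongly. Since $K\succeq\delta I$ throughout, $K^{-1}$ also converges strongly. By dominated convergence in (5), some Fejér mean changes each $D(q_j)$ by at most $\epsilon$.

A Fejér mean is a trigonometric polynomial, so a delay makes it a causal FIR filter. The delay does not change $D$. By part (a), the resulting $D$ is $\Lambda$-Lipschitz, as is $D^*$. Therefore $\sup_p|D-D^*|\le3\Lambda/J+3\epsilon$, which can be made arbitrarily small. $\square$

We can now solve the design problem for the trajectory error.

**Corollary 1 (Optimal tradeoff).** Let the plant be stable and let $M<D_0$. Consider all mechanisms under which the eavesdropper's trajectory error, with its best estimator of any kind, has lower limit at least $M$. Over these mechanisms,

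$$\inf\ \limsup_{T\to\infty}D_T(p_1)=\max\{D_0-F(p_1),\ M-F(p_1-p_2)\}. \tag{6}$$

FIR mechanisms approach the infimum. $\diamond$

**Proof.** The constraint implies $\liminf_T D_T(p_2)\ge M$. Applying (4) separately to $(0,p_1]$ and to $(p_2,p_1]$ gives the lower bound.

For $t\in[0,1]$, let $D^*$ start from $D_0$. Let it decrease at rate $tF'(p+p_1-p_2)$ on $(0,p_2)$, decrease at rate $F'(p-p_2)$ on $(p_2,p_1)$, and stay constant afterwards. This rate is dominated by a rearrangement of $F'$, so $D^*$ is admissible. Moreover $D^*(p_1)=D^*(p_2)-F(p_1-p_2)$.

As $t$ varies, $D^*(p_2)$ covers the interval $[M^*,D_0]$, where

$$M^*=D_0-F(p_1)+F(p_1-p_2).$$

Choose $D^*(p_2)>M$ arbitrarily close to $\max\{M,M^*\}$ and apply Theorem 1(b). Under an FIR mechanism the eavesdropper's best estimator is affine, so the constraint is met. $\square$

Thus secrecy costs nothing up to the level $M^*$. Beyond that level, each unit of error forced on the eavesdropper costs the user exactly one unit.

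**Remark 1.** Sending each packet only with probability $q$ replaces $D_T(p)$ by $D_T(qp)$, which is again admissible. Random withholding therefore cannot improve on (6). $\diamond$

**Corollary 2 (Unstable plants).** Let $A$ be unstable, with no eigenvalue on the unit circle, and define $D_0$ and $F$ by the same formulas. Consider FIR mechanisms that stay silent until their filter has filled. Let $\bar D(p)$ be the long-run time average of the mean square error given the receiver's entire infinite record. On $(0,1]$, the function $\bar D$ is either identically infinite or equal to an admissible curve. Every admissible curve is a uniform limit of such functions on $(0,1]$. $\diamond$

**Proof.** Extend the noises to negative times. Equation (1) then has a stationary solution $x^s$ with spectral density $\Phi_x$, and the proof of Theorem 1 applies to it. Put $\xi=x(0)-x^s(0)$. For a filter of order $L$ and $k\ge L$,

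$$x(k)=x^s(k)+A^k\xi,\qquad\hat y(k)=\hat y^s(k)+\tilde CA^{k-L}\xi,\qquad\tilde C=\sum_{l=0}^LH_lCA^{L-l}.$$

If $(A,\tilde C)$ is not detectable, an unstable direction of $x(0)$ affects no packet. Every receiver's error then grows exponentially.

Suppose that $(A,\tilde C)$ is detectable, and let $\xi_u$ be the unstable component of $\xi$. A run of $n$ receptions starting at time $k$ gives $A^{k-L}\xi_u$ with bounded mean square error. Such runs occur infinitely often, so the receiver learns $\xi_u$ exactly. Its errors for $x(k)$ and $x^s(k)$ then differ by a vanishing amount.

The spans of the received entries of $\hat y$ and of $\hat y^s$ agree after adjoining the $n$ entries of $\xi$. Adjoining them changes the error for $x^s$, summed over all times, by at most $n\sup_\theta\|\Phi_x\|$. Hence $\bar D$ equals the curve of the stationary problem.

Finally, we perturb the filter of Theorem 1(b) by adding $t[I\ \ 0]^\top$ to $H_0$. For all but finitely many $t$, the matrix $\sum_lH_lz^{-l}$ is injective at every unstable eigenvalue $z$ of $A$. This makes $(A,\tilde C)$ detectable. By the continuity argument of Step 4, the curve changes arbitrarily little for small $t$. $\square$

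## 4. Secrecy at No Cost to a Real-Time User

The mechanisms above introduce delay. We now require a lossless mechanism, so that the user can run the usual intermittent Kalman filter (Sinopoli et al., 2004).

Let $\nu$ be a private scalar Gaussian sequence whose spectral density is one on $E=[-\pi\beta,\pi\beta]$ and zero elsewhere. For $N>m$, $\sigma>0$ and $r\ge1$, send

$$\hat y(k)=\begin{bmatrix}y(k)\\0\end{bmatrix}+\sigma r^k\,\big[\nu(Nk),\dots,\nu(Nk+N-1)\big]^\top. \tag{7}$$

This mechanism is LTI when $r=1$. We call the first $m$ positions of a packet *masked* and the others *clean*. Put

$$\kappa=\frac{N-m}N,\qquad G_L=\sum_{j=0}^{L-1}A^jQ(A^j)^\top .$$

The matrix $G_L$ is the error of predicting $L$ steps ahead from a known state. As $L\to\infty$, it tends to the covariance of the state if the plant is stable. Otherwise its trace tends to infinity.

**Theorem 2 (Packet sizes for lossless secrecy).**

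(a) Let the plant be stable or not, let $N\ge m+1$, and let $\kappa p_2<\beta<\kappa p_1$. There is $r_0>1$ such that the following hold for all $1\le r<r_0$ and $\sigma>0$.

- Mechanism (7) is lossless, and $\operatorname{tr}P_1(k)/\operatorname{tr}P_1^0(k)\to1$ almost surely.
- If raw measurements give bounded expected error at some rate $p'<p_1$, then also $\mathbb E\operatorname{tr}(P_1(k)-P_1^0(k))\to0$.
- For every $L\ge1$ and $\epsilon>0$ there is $\sigma_0$ such that

$$\mathbb P\{P_2(k)\succeq(1-\epsilon)G_L\}\ge1-\epsilon\quad\text{whenever }k\ge L\text{ and }\sigma r^{k-L}\ge\sigma_0. \tag{8}$$

(b) If the plant is stable and $N=m$, every lossless LTI mechanism has the form $\hat y(k)=Hy(k)$ with $H$ an invertible matrix. It therefore provides no secrecy.

(c) Let the plant be stable and let $C$ have full row rank. The supremum of $D(p_2)$ over lossless LTI mechanisms equals $D_0$ if and only if

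$$N(p_1-p_2)\ge mp_1.\qquad\diamond \tag{9}$$

Consider an unstable plant with $p_1$ above the critical rate of the Kalman filter. With $r=1$, part (a) meets any lower bound on the eavesdropper's expected error while leaving the user's limiting error unchanged. With $r>1$, it gives the perfect expected secrecy of Tsiamis et al. (2016), and the eavesdropper's error diverges in probability as well.

The proof needs the user to remove the mask without delay. When no packets are lost, the exponential predictability of band-limited sequences is classical (Rosenblatt, 1957). The next lemma, proved in the Appendix, allows for losses.

**Lemma 4.** If $\beta<\kappa p_1$, there is $c>0$ with the following property. For all large $k$, there is an event $\mathcal N_k$ of reception patterns with probability at most $e^{-ck}$. Outside it, every $\nu(t)$ with $0\le t<N(k+1)$ has conditional variance at most $e^{-ck}$, given the clean entries that the user receives in $[0,k]$. $\diamond$

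**Proof of Theorem 2(a).** *The user.* This part uses only $\beta<\kappa p_1$. At time $k$, the user estimates all masks so far from the clean entries and subtracts the estimates. Given the reception pattern, the residuals are independent of the plant. For large $k$, Lemma 4 bounds their total variance by

$$\Delta_k=m(k+1)\sigma^2r^{2k}\big(e^{-ck}+1_{\mathcal N_k}\big).$$

If $r^2<e^c$, then $\mathbb E\Delta_k\to0$, so the mechanism is lossless. By the Borel–Cantelli lemma, $\Delta_k\to0$ almost surely as well.

Write the Kalman estimate from raw measurements as $\sum_jK_jy(j)$. The measurement noise is independent of the state, so $P_1^0(k)\succeq\sum_jK_jRK_j^\top$. Applying the same gains to the unmasked packets gives the upper bound in

$$\operatorname{tr}P_1^0(k)\le\operatorname{tr}P_1(k)\le\big(1+\|R^{-1}\|\Delta_k\big)\operatorname{tr}P_1^0(k). \tag{10}$$

The lower bound follows by revealing $\nu$ to the user. This proves the almost sure statement.

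For the expectation we use the following inequality (Grimmett, 1999, Section 2.5). If an event is increasing in finitely many independent Bernoulli variables and $\gamma\ge1$, its probability at parameter $q^\gamma$ is at most the $\gamma$th power of its probability at parameter $q$.

The event $\{\operatorname{tr}P_1^0(k)>s\}$ is increasing in the packet losses. We may assume $p'>0$, and we choose $\gamma>1$ with $(1-p')^\gamma=1-p_1$. Markov's inequality at rate $p'$ then gives

$$\mathbb P\{\operatorname{tr}P_1^0(k)>s\}\le(c_1/s)^\gamma$$

for a constant $c_1$ and all $k$. So $\operatorname{tr}P_1^0(k)$ has a bounded moment of some order above one. By Hölder's inequality, $\mathbb E[1_{\mathcal N_k}\operatorname{tr}P_1^0(k)]$ decays exponentially. The claim follows from (10) if $r_0$ is close enough to one.

*The eavesdropper.* Fix its reception pattern. All variables are linear functionals of one standard Gaussian sequence. A *perturbation* is a deterministic square-summable change of that sequence, and its *cost* is its norm. In particular, adding $f\in\mathcal B_E$ to $\nu$ costs $\|f\|$.

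Suppose that a perturbation leaves all received entries unchanged and changes a scalar variable by one. It is then orthogonal to the observed subspace, so Cauchy–Schwarz gives

$$\text{conditional variance of the variable}\ \ge\ (\text{cost})^{-2}. \tag{11}$$

Take $b\in\mathbb R^n$ with $b^\top G_Lb=1$. Add $Q(A^j)^\top b$ to $w(k-1-j)$ for $0\le j<L$. This costs one and changes $b^\top x(k)$ by one. Up to time $k$, it changes only the $mL$ masked entries of the last $L$ packets, each by at most a constant $c_L$. We now cancel these changes.

For each such position $t$, apply Lemma 2(ii) with $\mathcal I$ the clean positions. It gives $f_t\in\mathcal B_E$ with $f_t(t)=1$ and $\sum_{s<t}f_t(s)^2\le\delta^2$. We can require $f_t$ to vanish at all intercepted clean positions and at all $s$ with $t<s<N(k+1)$.

The least possible norms of these $mL$ sequences are finite almost surely, and their joint law does not depend on $k$. So there is a constant $B$ such that, with probability at least $1-\epsilon$, all of them are at most $B$.

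Subtract from $\nu$ the multiple of $f_t$ that cancels the original change at position $t$. The gain $\sigma r^j$ is nondecreasing in $j$. Hence this disturbs the other intercepted entries up to time $k$ by a vector of norm at most $c_L\delta$, supported on masked positions. Cancel that vector by changing the measurement noise $v$. The total cost is at most

$$1+mLc_L\Big(\frac B{\sigma r^{k-L}}+\delta\|R^{-1/2}\|\Big).$$

Choose $\delta$ small and then $\sigma_0$ large. By (11), $b^\top P_2(k)b\ge1-\epsilon$ for all such $b$, which is (8). $\square$

**Proof of Theorem 2(b).** Express $y$ and $\zeta$ in terms of white noise. Then $V_p$ is the closure of $X\ell^2(S_p,\mathbb R^N)$ for a bounded convolution operator $X$. Let $Y$ be the closed span of the entries of $y(k)$, $k\in S_{p_1}$. Since $\Phi_y$ is bounded above and below, Lemma 1 gives $\dim_\tau Y=mp_1$. Losslessness and stationarity give

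$$Y\subset V_{p_1}\quad\text{almost surely.} \tag{12}$$

If $N=m$, then $\dim_\tau V_{p_1}\le mp_1$, so $V_{p_1}=Y$ almost surely. Hence $\hat y(0)$ has an expansion $\sum_jH'_jy(j)$ with square-summable coefficients. This expansion is unique and deterministic.

For $j\ne0$, the event $\{0\in S_{p_1},\ j\notin S_{p_1}\}$ has positive probability, which forces $H'_j=0$. Finally, $H'_0$ is invertible by (12). $\square$

**Proof of Theorem 2(c).** *Necessity.* Inclusion (12) holds for every $N$. The space $V_{p_1}\ominus V_{p_2}$ is the closed image of $\ell^2(S_{p_1}\setminus S_{p_2},\mathbb R^N)$ under $(I-\Pi_{V_{p_2}})X$. Its dimension is therefore at most $N(p_1-p_2)$.

By (12), the operator $I-\Pi_{V_{p_2}}$ maps $Y$ into this space. Lemma 1 shows that $W=Y\cap V_{p_2}$ has dimension at least $mp_1-N(p_1-p_2)$. In the coordinates of the whitened measurements,

$$D_0-D(p_2)\ge\tau(\Psi\Pi_W\Psi^*)\ge\big(\min_\theta\lambda_m(\theta)\big)\big(mp_1-N(p_1-p_2)\big).$$

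The minimum is positive because $Q\succ0$ and $C$ has full row rank. If (9) fails, $D(p_2)$ is thus bounded away from $D_0$.

*Sufficiency.* Condition (9) says that $p_2\le\kappa p_1$. Choose $p<\beta<p_2$ and $r=1$. Mechanism (7) is lossless by the first part of the proof of (a).

Consider a receiver of rate $p$ and an entry of $x(0)$, normalized to unit variance. Perturbing along the coefficient sequence of this entry changes it by one, at cost one. It also changes $y$ by a square-summable sequence.

Apply Lemma 2(ii) with $\mathcal I=\{0,\dots,N-1\}$. Any finite number of the received changes can be cancelled through $\nu$, at cost $O(1/\sigma)$ and without disturbing the other received entries. The remaining changes have arbitrarily small norm and can be cancelled through $v$.

By (11) and dominated convergence, $D(p)\to D_0$ as $\sigma\to\infty$. Theorem 1(a) gives $D(p_2)\ge D(p)-\Lambda(p_2-p)$, and $p$ can be taken arbitrarily close to $p_2$. $\square$

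## 5. Examples

We use the rates $p_1=0.9$ and $p_2=0.6$ of Tsiamis et al. (2016).

First take a scalar plant with $A=a=0.9$, $C=1$, $Q=1-a^2$ and $N=1$. To simplify the formulas let $R=0$, which is allowed in Section 3 because $\Phi_y$ remains positive. Then $D_0=1$ and

$$F(u)=\frac2\pi\arctan\Big(\frac{1+a}{1-a}\tan\frac{\pi u}2\Big).$$

Thus $F(0.3)\approx0.9345$, $F(0.9)\approx0.9947$ and $M^*\approx0.940$. At the secrecy level $M=0.93$, the optimal user error is about $0.0053$.

By Lemma 3, a filter with three widely separated gains approaches this value. It is loudest on $0.3\pi<|\theta|<0.9\pi$, a band that carries little state energy and uses up the eavesdropper's samples. The informative band $|\theta|<0.3\pi$ comes next, and the remaining band is quietest.

Compare this with withholding raw measurements. Over a gap of length $\ell$ between receptions, the smoother explains the total variance

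$$\frac{1+a^2}{1-a^2}-\frac{2\ell}{a^{-2\ell}-1},$$

which increases with $\ell$. The gaps are geometric, so $(1-D(p))/p$ is nonincreasing in $p$. If the eavesdropper's error is at least $0.93$, the user's error is therefore at least $1-1.5\times0.07=0.895$. The optimal filter lowers this by a factor of more than $150$, with packets of the same size.

For the same plant with $R>0$, Theorem 2 describes the lossless LTI mechanisms:

| Packet size | What can be hidden arbitrarily well |
|---|---|
| $N=1$ | nothing |
| $N=2$ | the current state, but not the trajectory |
| $N\ge3$ | the whole trajectory |

Finally, the second order example of Tsiamis et al. (2016) has one output and eigenvalues $1.2$ and $1.1$. Their mechanism withholds $49\%$ of the measurements. Mechanism (7), with $N=2$, any $\beta\in(0.3,0.45)$ and $r$ slightly above one, also achieves perfect expected secrecy. Under it, the user's error converges to the error with no secrecy.

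## 6. Conclusion

For stable plants and linear estimators, one majorization condition describes all achievable trajectory errors, and FIR mechanisms approach every curve that it allows. In real time, one extra number per packet hides the current state at no asymptotic cost to the user. For stable plants with $C$ of full row rank, lossless LTI mechanisms can also hide the past exactly when $N\ge mp_1/(p_1-p_2)$.

The results use the real-valued packet model and permit large gains. The mechanisms of Theorem 1 contain a white noise floor, but we have not bounded their order or dynamic range. The converse does not apply to a user with a nonlinear decoder. Open questions include the tradeoff under a power constraint with channel noise, and the real-time tradeoff of LTI mechanisms when $N=m$.

## Appendix A. Proofs of the Lemmas

### Proof of Lemma 1

By stationarity,

$$\sum_k\mathbb E\operatorname{tr}X_{0k}Y_{k0}=\sum_k\mathbb E\operatorname{tr}Y_{0,-k}X_{-k,0}.$$

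Both sums converge absolutely by Cauchy–Schwarz. This proves $\tau(XY)=\tau(YX)$.

Scale $X$ so that $\|X\|\le1$, and put $X_1=X\Pi_V$. For the polynomials $\phi_j(s)=1-(1-s)^j$, the first claim gives

$$\tau(\phi_j(X_1X_1^*))=\tau(\phi_j(X_1^*X_1)).$$

As $j\to\infty$, these two operators increase to the projections onto $\overline{XV}$ and onto $V\ominus(V\cap\ker X)$, respectively. Both spaces are therefore stationary, and their dimensions agree. $\square$

### Proof of Lemma 2

(i) Fix $t$, and choose a compact symmetric set $E'\subset E$ with $|E'|>p$. By Lemma 1, the elements of $\mathcal B_{E'}$ that vanish on $S_p$ form a space $W$ of dimension at least $|E'|-p>0$. This dimension is the expected $t$th diagonal entry of $\Pi_W$. So, with positive probability, $W$ contains an $f$ with $f(t)\ne0$.

Consider the larger event that some $f\in\mathcal B_{E'}$ has $f(t)\neq0$ and vanishes at all but finitely many points of $S_p$. Changing finitely many $U_k$ does not affect this event. By Kolmogorov's zero-one law, it has probability one.

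Take such an $f$, and let $s_1,\dots,s_j$ be the exceptional points other than $t$. Multiply $f(s)$ by $\prod_i\sin(\alpha(s-s_i))$. This creates the missing zeros and moves the spectrum by at most $j\alpha$. For small $\alpha>0$, the product lies in $\mathcal B_E$ and is nonzero at $t$. Normalizing it proves (i).

(ii) Choose $p|\mathcal I|/N<\beta'<\beta$, and identify $\ell^2(\mathbb Z)$ with $\ell^2(\mathbb Z,\mathbb R^N)$. The sequences with spectrum in $[-\pi\beta',\pi\beta']$ that vanish on $Z$ form a space of dimension at least $N\beta'-p|\mathcal I|>0$. By ergodicity, this space is nonzero almost surely.

A nonzero element extends to a Paley–Wiener function $f$ of exponential type at most $\pi\beta'$. Dividing by a power of $s-t$ keeps it in that class and makes $f(t)\ne0$. Sine factors, as in (i), add the zeros in $Z'\setminus\{t\}$ while keeping the type below $\pi\beta$.

Finally, multiply by

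$$g_B(s)=\cos\Big(\alpha\sqrt{(s-t+1)(s-t-B)}\Big).$$

This function is entire, has type $\alpha$, and is bounded on $\mathbb R$. For a small fixed $\alpha>0$, the product therefore lies in $\mathcal B_E$ for every $B>0$. We have $|g_B(s)|\le1$ for $s\le t-1$, whereas $g_B(t)=\cosh(\alpha\sqrt B)$. Normalizing at $t$ and taking $B$ large completes the proof. $\square$

### Proof of Lemma 3

Suppose that $c\in\ell^2(S_p)$ and $\Pi_Ec=0$. Apply Lemma 2(i) to the interior of $E$. Pairing $c$ with the resulting sequences gives $c(t)=0$ for every $t$. So the compression of $\Pi_E$ to $\ell^2(S_p)$ is injective almost surely.

Let $\Theta_\eta$ be the spectral subspace of this compression for the interval $[\eta,1]$. By injectivity, $\dim_\tau\Theta_\eta\to p$ as $\eta\to0$.

Normalize $h$ so that $\inf_Eh=1$. For $c\in\Theta_\eta$,

$$\|\Pi_{E^c}hc\|^2\le\eta^2\|c\|^2\le\eta\|\Pi_Ec\|^2\le\eta\|hc\|^2.$$

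Put $W=h\Theta_\eta\subset V$. Since $h$ is invertible, Lemma 1 gives $\dim_\tau W=\dim_\tau\Theta_\eta$ and $\int\psi_p=\dim_\tau V=p$. Hence

$$\int_{E^c}\psi_p=\tau(\Pi_{E^c}\Pi_V)\le\tau(\Pi_W\Pi_{E^c}\Pi_W)+\dim_\tau(V\ominus W)\le\eta+p-\dim_\tau\Theta_\eta .$$

The right side does not depend on $h$ and tends to zero with $\eta$. The lemma follows from the identity

$$\int|\psi_p-1_E|=|E|-p+2\int_{E^c}\psi_p.\qquad\square$$

### Proof of Lemma 4

Let $Z$ be the set of clean positions received by time $k$. The conditional variance of $\nu(t)$ is the supremum of $f(t)^2$ over all $f\in\mathcal B_E$ with $\|f\|\le1$ that vanish on $Z$. Each such $f$ extends to an entire function with $|f(z)|\le e^{\pi\beta|\operatorname{Im}z|}$.

Let $\mathcal D$ be the disc with diameter $(-\delta,1)$. On this diameter, its Green function with pole at zero is

$$g(s)=\log\frac{2\delta+(1-\delta)s}{(1+\delta)|s|}.$$

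We have $\int_{-\delta}^0g\,ds\le\delta(1+\log2)$. For $0<s<1$, the ratio $g(s)/\delta$ tends to $2(1-s)/s$ as $\delta\to0$. By Fatou's lemma, $\delta^{-1}\int_0^1g\,ds\to\infty$. Since $\beta<\kappa p_1$, we can therefore fix $\delta$, and then a truncation $\tilde g=\min\{g,B\}$, such that

$$2c_0:=\kappa p_1\int_0^1\tilde g\,ds-\beta\int_{-\delta}^1g\,ds>0 .$$

Put $\ell=\lfloor Nk/2\rfloor$. At least one of the intervals $(t,t+\ell)$ and $(t-\ell,t)$ lies in $[0,N(k+1))$. We treat the first case; the second follows by reflection.

The function $\pi|\operatorname{Im}z|$ vanishes at $t$, and its Riesz measure is Lebesgue measure on $\mathbb R$. Its harmonic average over the boundary of $t+\ell\mathcal D$, seen from $t$, is thus $\ell\int_{-\delta}^1g\,ds$. The Poisson–Jensen formula gives

$$\log|f(t)|\le\beta\ell\int_{-\delta}^1g\,ds-\sum_{s\in Z\cap(t,t+\ell)}\tilde g\Big(\frac{s-t}\ell\Big).$$

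Grouped by packets, the sum consists of $O(\ell)$ independent bounded terms. Its mean is $\ell\big(\kappa p_1\int_0^1\tilde g\,ds+o(1)\big)$, uniformly in $t$. By Hoeffding's inequality, the right side is at most $-c_0\ell$ except with probability exponentially small in $\ell$. A union bound over the $N(k+1)$ values of $t$ completes the proof. $\square$
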